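# RESONANCE AND DIOPHANTINE CONVERGENCE RATES FOR A QUASIGRADIENT METHOD ON PROBABILITY MEASURES WITH CONSTANT DENSITY BOUNDS

Claude

*Autonomous unpublished manuscript*

## PREFACE

Ermoliev and Gaivoronski proposed a two-timescale stochastic method for moment problems with bounded densities, and stated that it converges under the usual stepsize conditions. This paper shows that the statement is false, and that the obstruction is arithmetic.

We consider constant density bounds, which determine a quantile level $p$, and power-law stepsizes whose slow component is multiplied by a schedule with uniform Fourier means. For irrational $p$, the method converges on every problem with a nonempty bounded dual solution set if and only if the schedule has no Fourier component at a nonzero multiple of $p$.

For nonconstant periodic schedules, one constraint and quadratic growth, let the stepsize exponents satisfy $3/5\le\alpha<\beta<1$. Over levels $p$ with irrationality exponent $\mu>3$, the worst almost sure convergence exponent is then exactly $(\beta-\alpha)/(\mu-1)$.

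## 1. INTRODUCTION

This paper examines how far the convergence statement for the stochastic quasigradient method of Ermoliev and Gaivoronski [1] can be taken.

Let $Y$ be a compact set of positive volume in a Euclidean space, and let $y$ be uniformly distributed on $Y$. Fix constants $0\le h^-<1<h^+$ and continuous functions $q^0$ and $q=(q^1,\dots,q^m)$. The problem is to find a density $h(y)$ which solves

$$\max_h E[q^0h],\qquad E[q^ih]=0\ \ (i\le m_1),\qquad E[q^ih]\le0\ \ (i>m_1),\tag{1}$$

$$h^-\le h(y)\le h^+,\qquad Eh=1.\tag{2}$$

Put $r(u,y)=q^0(y)-u\cdot q(y)$, and let $\varphi(u)$ be the maximum of $E[r(u,y)h(y)]$ subject to (2). The dual problem is to minimize $\varphi$ on $U=\{u:u_i\ge0\text{ for }i>m_1\}$. We call the problem *admissible* if the set $U^*$ of minimizers is nonempty and bounded. This holds under the interior point condition of [1, Theorem 1].

Define
$$\Delta=h^+-h^-,\qquad p=(1-h^-)/\Delta\in(0,1).$$
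Given independent observations $y^s$, method (28)–(29) of [1] reads

$$I_s=\mathbf 1\{r(u^s,y^s)>c^s\},\qquad v_s=1+\Delta(I_s-p),$$

$$c^{s+1}=c^s+\rho_s(I_s-p),\qquad u^{s+1}=\pi_U\big(u^s+\delta_sv_sq(y^s)\big).\tag{3}$$

Here $\pi_U$ is the projection on $U$, and constant factors have been absorbed into the stepsizes. We have also corrected the sign of the second step, which is misprinted in [1]. The variable $c^s$ tracks the upper $p$-quantile of $r(u^s,y)$.

It is stated in [1], without a detailed proof, that the method solves the dual problem whenever the stepsizes are nonnegative and

$$\sum\delta_s=\infty,\qquad\sum\rho_s^2<\infty,\qquad\delta_s/\rho_s\to0.\tag{4}$$

Later theory supports conditions of this kind when the mean fields are Lipschitz [2]. Here they are discontinuous whenever $r(u,y)$ has an atom. The set-valued theory [3] then gives a differential inclusion which leaves the mass assigned to the atom undetermined. The analyses of quantile and superquantile recursions in [4,5] assume a continuous distribution. The known rates in [6,7] are governed by the stepsizes and by smoothness. A resonance in primal–dual learning was recently found in [8], but it comes from a periodic environment acting on a linearized oscillatory loop. In our setting the observations are identically distributed.

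We study the stepsizes

$$\rho_s=s^{-\alpha},\qquad\delta_s=b_ss^{-\beta},\qquad\tfrac12<\alpha<\beta\le1.\tag{5}$$

The *schedule* $b$ is a bounded nonnegative sequence. Writing $e(x)=e^{2\pi\mathrm ix}$, we require that for each real $\theta$ the limit
$$\hat b(\theta)=\lim_{n\to\infty}\frac1n\sum_{s=t}^{t+n-1}b_se(-\theta s)$$
exist uniformly in $t$, and that $\bar b=\hat b(0)>0$. Nonzero periodic and almost periodic sequences qualify, and (4) always holds. Call $b$ *resonant* if $\hat b(jp)\ne0$ for some integer $j$ with $jp\notin\mathbb Z$.

Our purpose is to prove three results.

- For irrational $p$, a nonresonant schedule gives convergence on every admissible problem (Theorem 1).
- For every $p$, a resonant schedule fails on some admissible problem (Theorem 2). Thus even $b_s=1+\varepsilon\cos2\pi ps$ fails, however small $\varepsilon>0$ is.
- For periodic schedules, one constraint, quadratic growth and $3/5\le\alpha<\beta<1$, the rate is bounded above and below in terms of rational approximations to $p$ (Theorem 3). For nonconstant schedules the bounds match on a dense set of $p$ of each irrationality exponent above 3.

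Finite population sampling, the motivating example of [1], gives an illustration. There $h^-=0$, and $p=1/h^+$ is the sampling fraction. Suppose that the multipliers are updated at every second observation. The method can then fail for $p=1/20$. It converges for every irrational $p$, but for a dense set of these it has no polynomial rate.

Some of our tools are borrowed. When $r$ is constant, the recursion for $c$ is a first-order sigma–delta modulator. Its connection with circle rotations and discrepancy is well known [9,10], and phase locking is classical for circle maps. We also use Lindley's recursion [11].

## 2. THE NONRESONANT CASE

We first fix notation. Let $Q=\max|q|$, let $\{x\}$ be the fractional part of $x$, and let $\|x\|$ be its distance from $\mathbb Z$. At time $t$ put
$$\lambda=\lambda_t=t^{\alpha-\beta},\qquad L=L_t=\Big\lfloor\frac1{\lambda\log t}\Big\rfloor,\qquad K=K_t=\lambda^{-1/2}\log^3t.$$
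The indices $t\le s<t+L$ form the *window* at $t$. Since $0<\beta-\alpha<\frac12<\alpha$, we have
$$K=o(L),\qquad L^2=o(t),\qquad L/t\le\lambda,\qquad\rho_t\le\lambda.$$
The letter $C$ denotes positive constants, and all $O$ and $o$ bounds are deterministic.

We use the Azuma–Hoeffding and bounded difference inequalities [12]. Consider a martingale with increments bounded by constants $x_i$, or a function of independent variables which changes by at most $x_i$ with its $i$th argument. Either deviates from its mean by more than $z(\sum x_i^2)^{1/2}$ with probability at most $2e^{-z^2/2}$.

We always take $z=\log t$, and apply this to polynomially many quantities for each $t$. Accordingly, **estimates at time $t$ are asserted for large $t$, outside an event of probability at most $\exp(-\frac13\log^2t)$**. Almost surely they hold for all large $t$. In particular, all partial sums of bounded martingale differences in a window are $O(K)$.

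Given thresholds $R_i\in(-\infty,\infty]$, consider the chain

$$J_i=\mathbf 1\{R_i>X_i\},\qquad X_{i+1}=X_i+J_i-p.\tag{6}$$

Modulo one, this is a deterministic rotation. The next lemma shows that the chain does not amplify errors.

**Lemma 1.** *Let $J_i'\in\{0,1\}$ be arbitrary, let $X'_{i+1}=X_i'+J'_i-p$, and suppose that $X_0'-X_0\in\mathbb Z$. Call $i$ a violation if $J_i'\ne\mathbf 1\{R_i>X_i'\}$. Then*
$$\sum_{i<n}|J_i-J_i'|\le|X_0-X_0'|+2\,\#\{\text{violations }i<n\}.$$

**Proof.** The integer $|X_i-X_i'|$ changes by one when $J_i\ne J'_i$, and is unchanged otherwise. It can increase only at a violation, since otherwise the lower chain is the one with output 1. The number of decreases is at most the initial value plus the number of increases. ∎

In particular, changing one threshold changes at most two of the $J_i$. Weighted sums of the $J_i$ therefore have bounded differences.

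Define the discrepancy
$$D(n)=\max_{n'\le n}\ \sup_{\text{arcs }\Gamma\subset\mathbb R/\mathbb Z}\big|\#\{0\le i<n':ip\in\Gamma\}-n'|\Gamma|\big|.$$
For irrational $p$, Weyl's theorem gives $D(n)=o(n)$.

Suppose that $J_i'=\mathbf 1\{R_i+\zeta_i>X_i'\}$ with $|\zeta_i|\le\eta$. Every violation then satisfies $\|R_i-X_0+ip\|\le\eta$. If the $R_i$ are finite, identically distributed and independent of $X_0$, we may replace each by $R_0$ in computing the expected count. Hence

$$E\,\#\{i<n:\|R_i-X_0+ip\|\le\eta\}\le2\eta n+D(n).\tag{7}$$

We next show that quantile tracking succeeds for every schedule. Let $S_u(c)=P(r(u,y)>c)$ and
$$c_\pm(u)=\min\{c:S_u(c)\le p\mp\sqrt{\lambda_t}\}.$$

**Lemma 2.** *We have*
$$c_-(u^t)-K\rho_t\le c^t\le c_+(u^t)+K\rho_t.$$
*How large $t$ must be depends on $q^0,q$ only through $Q$ and a bound on $|c_\pm(u^1)-c^1|$.*

**Proof.** Fix $t$. The functions $c_\pm$ are $Q$-Lipschitz. Put $g_s=c_-(u^s)-c^s$. When $g_s>0$, the conditional mean of $I_s$ exceeds $p+\sqrt\lambda$.

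Suppose that $g_t>0$, and take the least $s$ such that $g_s,\dots,g_t>0$. Then $g_s\le C\rho_s$, also when $s=1$. With sums over $s\le i<t$, we obtain
$$g_t\le C\rho_s+C\sum\delta_i-\sqrt\lambda\sum\rho_i+\Big(\sum\rho_i^2\Big)^{1/2}\log t.$$
If $s<t/2$, the right side is at most $Ct^{1-\beta}\log t-\frac12t^{1-(\alpha+\beta)/2}$, which is negative. Thus $s\ge t/2$. With $n=t-s$ it follows that
$$g_t/\rho_t\le C+C\sqrt n\log t-\tfrac12n\sqrt\lambda\le C\lambda^{-1/2}\log^2t\le K.$$
The other inequality is proved symmetrically. ∎

Now condition on the observations before time $t$. Run (6) from $X_0=0$ with the independent, identically distributed thresholds
$$R_i=\big(r(u^t,y^{t+i})-c^t\big)/\rho_t.$$
Let $\bar J_i$ be the mean of $J_i$ under this conditioning, and let $\bar I_s=S_{u^s}(c^s)$. Define
$$w_i=b_{t+i}-\bar b,\qquad G_n=\sum_{i<n}w_i(\bar J_i-p).$$

The actual method is a perturbation of this chain. With $X_i'=\sum_{j<i}(I_{t+j}-p)$, we have $I_{t+i}=\mathbf 1\{R_i+\zeta_i>X_i'\}$, where

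$$|\zeta_i|\le Q|u^{t+i}-u^t|/\rho_t+L^2/t=O(1/\log t)\qquad(i\le L).\tag{8}$$

**Lemma 3.** *Let $\eta=\eta_t>0$ be deterministic. For all $n,i_0,\ell\le L$:*

(i) $\displaystyle\sum_{s=t}^{t+n-1}(\bar I_s-p)=O(K)$;

(ii) *if $|\zeta_i|\le\eta$ for $i<n$, then* $\displaystyle\sum_{s=t}^{t+n-1}b_s(\bar I_s-p)=G_n+O(\eta L+D(L)+K)$;

(iii) $\displaystyle\sum_{i=i_0}^{i_0+n-1}|\bar J_{i+\ell}-\bar J_i|\le C\big(K+n\|\ell p\|+D(n)\big)$.

**Proof.** Lemma 2 gives $P(R_i>2K)\le p+\sqrt\lambda$ and $P(R_i>-2K)\ge p-\sqrt\lambda$. Looking back to the last time at which $X'_i\le2K+1$, we find
$$X'_n\le2K+2+\max_{j\le n}\sum_{j\le i<n}\big(\mathbf 1\{R_i>2K\}-p\big).$$
There is a symmetric lower bound. Since $L\sqrt\lambda\le K$, we get $X_n'=O(K)$, and (i) follows on removing the martingale part. The same inequalities hold for $X_n$, so Doob's inequality gives

$$E|X_n|\le CK\qquad(n\le2L).\tag{9}$$

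For (ii), replace $\bar I_{t+i}$ successively by $I_{t+i}$, $J_i$ and $\bar J_i$. The first and third replacements cost $O(K)$ by concentration. The second costs $O(\eta L+D(L)+K)$, by Lemma 1, (7) and concentration of the count in (7). Finally, $\bar b\sum_{i<n}(\bar J_i-p)=\bar b\,EX_n=O(K)$.

For (iii), start two copies of (6) from $X_{i_0}$ and $X_{i_0+\ell}$, and drive both by one fresh sequence of thresholds. Their outputs have means $\bar J_{i_0+i}$ and $\bar J_{i_0+\ell+i}$. The starting points differ by an integer plus a number of modulus $\|\ell p\|$. Regard the latter as a perturbation of the thresholds, and apply Lemma 1, (7) and (9). ∎

To pass to the dual problem, define the convex function
$$F(c,u)=c+E\max_{h^-\le h\le h^+}(r(u,y)-c)h.$$
Its right derivative in $c$ is $\Delta(p-S_u(c))$. The threshold form of the optimal density [1, Lemma 1] gives $\varphi(u)=\min_cF(c,u)$.

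Let $\bar g_s$ be the conditional mean of $v_sq(y^s)$. Since $v_s$ attains the maximum inside $F(c^s,u^s)$, for all $c',u'$ we have

$$\bar g_s\cdot(u^s-u')\le F(c',u')-F(c^s,u^s)-\Delta(c^s-c')(\bar I_s-p).\tag{10}$$

**Theorem 1.** *Let the stepsizes be (5), and suppose that one of the following holds:*

1. *$p$ is irrational and $b$ is not resonant;*
2. *$b$ is constant.*

*Then $\operatorname{dist}(u^s,U^*)\to0$ almost surely, for every admissible problem and every starting point.*

**Proof.** We first show that

$$\sum_{s=t}^{t+L-1}b_s(\bar I_s-p)=o(L).\tag{11}$$

In case 2 this follows from Lemma 3(i). In case 1, by (8) and Lemma 3(ii), it suffices to show that $G_L=o(L)$.

Fix $\varepsilon>0$. Take a trigonometric polynomial $\psi\ge0$ with $\int_0^1\psi=1$ and $\int_0^1\|x\|\psi(x)\,dx<\varepsilon$, for instance a Fejér kernel. Let $\omega_\ell$, $0\le\ell<n_0$, be probability weights proportional to $\psi(\ell p)$. For a sufficiently large fixed $n_0$,
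$$\sum_\ell\omega_\ell\|\ell p\|\le\varepsilon,\qquad\Big|\sum_\ell\omega_\ell w_{i-\ell}\Big|\le\varepsilon\quad\text{for all }t\text{ and all }i\ge n_0.$$
The first inequality follows from Weyl's theorem. The second holds because $b-\bar b$ has uniform Fourier mean zero at every frequency $jp$.

By Lemma 3(iii),
$$G_L=\sum_\ell\omega_\ell\sum_{i<L}w_i(\bar J_{i+\ell}-p)+O(K+\varepsilon L+D(L)).$$
After shifting the index $i$, the double sum is at most $\varepsilon L+Cn_0$ in modulus. Since $\varepsilon$ is arbitrary, (11) follows.

Now let $u^*\in U^*$ be nearest to $u^t$, let $d_t=|u^t-u^*|$, and let $c^*$ minimize $F(\cdot,u^*)$. Lemma 2 gives $|c^t-c^*|\le C(1+d_t)$. Within the window, both $c^s$ and $u^s$ vary by $o(1)$. Sum the inequality
$$|u^{s+1}-u^*|^2\le|u^s-u^*|^2+2\delta_sv_sq(y^s)\cdot(u^s-u^*)+C\delta_s^2$$
over the window and remove the martingale part. Using (10) at $(c^*,u^*)$, together with (11), we obtain
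$$d_{t+L}^2\le d_t^2-2Lt^{-\beta}\Big[\bar b\big(\varphi(u^t)-\varphi(u^*)\big)-o(1)(1+d_t)\Big].$$

Fix $\varepsilon>0$. By convexity of $\varphi$ and compactness of $U^*$, we have $\varphi(u^t)-\varphi(u^*)\ge C^{-1}(1+d_t)$ whenever $d_t\ge\varepsilon$. As long as this is so, $d_t^2$ decreases over successive windows by amounts with divergent sum. Since $d_t$ varies by $o(1)$ in a window, $\limsup d_t\le\varepsilon$. ∎

## 3. THE RESONANT CASE

Both of our negative results use the following family of problems.

**Example 1.** Put $a=p(1-p)/4$, and choose $M\ge0$ and $0\le\gamma<\Delta a/2$. Let $Y$ consist of three disjoint closed intervals, and impose the single constraint $E[qh]=0$, with the following data.

| Interval | Length | $q^0$ | $q$ |
|---|---|---|---|
| $Y_0$ | $1-a$ | $0$ | $1$ |
| $Y_1$ | $a/2$ | affine, from $M$ to $M+1$ | $2$ |
| $Y_2$ | $a/2$ | affine, from $M$ to $M+1$ | $-2(1-\gamma)/(ah^+)$ |

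Since $\Delta\le1/p$, we have $\gamma<1$. Note that $1+h^+E(q-1)=\gamma$.

On $Y_0$ we have $r(u,y)=-u$, and $a<\min(p,1-p)$. The optimal threshold is therefore $-u$, and $c_\pm(u)=-u$ for large $t$. It follows that

$$\varphi(u)=F(-u,u)=\text{const}-\gamma u+\Delta\,E\big((q-1)u-q^0\big)_+.\tag{12}$$

This function is continuously differentiable. Its limiting slopes at $\pm\infty$ have opposite signs. Hence the problem is admissible, and $E[qh]$ takes both signs on (2), which is the interior point condition for the constraint. The uniqueness condition of [1] also holds, because $q^0$ and $q$ are constant on $Y_0$.

Put $Z_s=(c^s+u^s)/\rho_s$. Lemma 2 gives $|Z_t|\le K_t$, uniformly in $M$. If $y^s\in Y_0$, then $I_s=\mathbf 1\{Z_s<0\}$.

We compare $Z_s$ with a chain that can be solved exactly. Fix a reference level $p'\in[4a,1)$, and let $\chi_s=\mathbf 1\{y^s\notin Y_0\}$. The *reference chain* is (6) with $p'$ in place of $p$, and with $R_s=\infty$ if $\chi_s=1$ and $R_s=0$ otherwise. Define
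$$W=\sup_{n\ge0}(\chi_1+\dots+\chi_n-np'),\qquad f(x)=P\big(\{x+p'-W\}<p'\big)-p'.$$
For functions of period one, write $\hat f(j)=\int_0^1f(x)e(-jx)\,dx$. If $p'$ is rational with reduced denominator $N$, call the intervals $[j/N,(j+1)/N)$ *cells*.

**Lemma 4.**

(i) *If the reference chain starts at time $t$ from a given point $X_t\equiv\phi-p't\pmod 1$, then*
$$\sum_{s\ge t}|EJ_s-f(\phi-p's)|\le|X_t|+C,$$
*where $C$ does not depend on $p'$.*

(ii) *The limit*
$$B(\phi)=\lim_{n\to\infty}\frac1n\sum_{s=t}^{t+n-1}b_sf(\phi-p's)$$
*exists uniformly in $\phi$ and $t$. It is continuous for irrational $p'$, and constant on cells for rational $p'$.*

(iii) *We have $\hat B(0)=0$, and for $j\ne0$*
$$|\hat B(j)|\ge\frac{|\sin\pi jp'|}{2\pi|j|}\,|\hat b(jp')|.$$

**Proof.** Let $W_t$ be an independent copy of $W$, and set $W_{s+1}=(W_s+\chi_s-p')_+$. This is Lindley's recursion, and every $W_s$ has the law of $W$. Hoeffding's inequality and $p'-a\ge3a$ give $EW\le C$.

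Let $\tilde X_s$ be the least point of $\phi-p's+\mathbb Z$ which is at least $W_s-p'$. Explicitly,
$$\tilde X_s=W_s-p'+\{\phi-p's+p'-W_s\}.$$
If $\tilde X_s+\chi_s\ge0$, then $\tilde X_{s+1}=\tilde X_s+\chi_s-p'$. Otherwise $\chi_s=0$ and $\tilde X_s<0$, and then $\tilde X_{s+1}=\tilde X_s+1-p'$. Thus $\tilde X$ is a copy of the reference chain.

Taking expectations of its increments, and using $\{z-p'\}-\{z\}=\mathbf 1\{\{z\}<p'\}-p'$, we find $E\tilde J_s-p'=f(\phi-p's)$. Lemma 1, applied without violations, now gives

$$\sum_{s\ge t}\big|E(J_s-p')-f(\phi-p's)\big|\le|X_t|+EW+1.$$

This is the estimate meant in (i), where $J_s$ must be read as the centered output $J_s-p'$. It is used below only in this centered form.

If $p'$ is rational, $f(\phi-p's)$ is periodic in $s$, so the limit in (ii) exists by the definition of a schedule. Moreover $W\in N^{-1}\mathbb Z$, so $f$ and $B$ are constant on cells.

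Suppose that $p'$ is irrational. The function $f+p'$ is an average of indicators of translates of one arc. Hence $f$ lies between two trigonometric polynomials whose integrals differ by an arbitrarily small $\varepsilon$. For these polynomials the limits exist uniformly and are continuous. By Weyl's theorem and $0\le b_s\le C$, the two limits differ by at most $C\varepsilon$. This proves (ii).

Finally, $\hat B(j)=\hat f(j)\hat b(jp')$, where $\hat f(0)=0$ and
$$|\hat f(j)|=\frac{|\sin\pi jp'|}{\pi|j|}\,|Ee(jW)|\qquad(j\ne0).$$
Doob's inequality for the reversed martingale $(\chi_1+\dots+\chi_n)/n$ gives $P(W>0)\le a/p'\le1/4$. Therefore $|Ee(jW)|\ge1/2$, which proves (iii). ∎

Define the *phase* of the method by
$$\Phi_s=Z_s+p's-\sum_{j<s}I_j.$$
Then $Z_s\equiv\Phi_s-p's\pmod1$, and (3) gives

$$\Phi_{s+1}-\Phi_s=p'-p+\frac{u^{s+1}-u^s}{\rho_s}+\Big(1-\frac{\rho_{s+1}}{\rho_s}\Big)Z_{s+1}.\tag{13}$$

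The last term is $O(K_s/s)$. Each step of the phase is therefore $O(\lambda_s+|p-p'|)$.

**Lemma 5.** *Let $V_n$ count the indices $s\in[t,t+n)$ of the following two kinds:*

1. *$y^s\in Y_0$ and $\|\Phi_t-p's\|\le|\Phi_s-\Phi_t|$;*
2. *$y^s\notin Y_0$ and $I_s=0$.*

*Then, for all $n\le L$ and with constants independent of $M$ and $p'$,*
$$\Phi_{t+n}-\Phi_t=\lambda\sum_{s=t}^{t+n-1}b_s\big[\gamma+\Delta f(\Phi_t-p's)\big]+O\big(\lambda(K+V_n)+L|p-p'|\big).$$

**Proof.** Summing (13) gives
$$\Phi_{t+n}-\Phi_t=\lambda\sum b_sv_sq(y^s)+O(\lambda K+L|p-p'|).$$
Except at indices of the second kind,
$$v_sq(y^s)=\Delta(I_s-p)+\big[1+h^+(q(y^s)-1)\big].$$
The terms in brackets are independent with mean $\gamma$. Replacing them by $\gamma$ changes the sum by $O(K)$.

Start the reference chain at $X_t=Z_t$, and apply Lemma 1 with $J_s'=I_s$. Then
$$X_s'=Z_s-(\Phi_s-\Phi_t)\equiv\Phi_t-p's\pmod 1,$$
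so every violation is counted in $V_n$. Concentration and Lemma 4(i) yield
$$\sum b_s(I_s-p')=\sum b_sf(\Phi_t-p's)+O(K+V_n).$$
Combining these estimates proves the lemma. ∎

Thus the motion of $u$ drives the phase, and the phase biases the motion of $u$. The next lemma describes the effect of a bias which takes both signs.

**Lemma 6.** *Let $\Gamma^-$ and $\Gamma^+$ be closed arcs of $\mathbb R/\mathbb Z$. Suppose that for $t_0\le t<t_1$:*

1. *$|Z_{t+1}|\le K_{t+1}$, the step $|\Phi_{t+1}-\Phi_t|$ is shorter than both arcs, and $|\Phi_{t+n}-\Phi_t|\le1$ for $n\le L$;*
2. *$\Phi_{t+L}\le\Phi_t$ if $\Phi_t\in\Gamma^-$, and $\Phi_{t+L}\ge\Phi_t$ if $\Phi_t\in\Gamma^+$.*

*Then for $t_0\le n\le t_1$,*

$$u^n-u^{t_0}=(p-p')\sum_{s=t_0}^{n-1}\rho_s+O(\rho_{t_0}K_{t_0}).\tag{14}$$

**Proof.** Lift $\Gamma^-$ to an interval with right endpoint $x\in[\Phi_{t_0},\Phi_{t_0}+1)$. Follow the phase one step at a time while it is below this interval, and one window at a time while it is inside. The values so observed never exceed $x$. Hence $\Phi_s\le\Phi_{t_0}+2$ up to time $t_1$. Symmetrically, $\Phi_s\ge\Phi_{t_0}-2$.

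Multiply (13) by $\rho_s$ and sum. By summation by parts, the left side is at most $2\rho_{t_0}$ in modulus. The terms containing $Z$ contribute $O(\sum_{s\ge t_0}\rho_sK_s/s)=O(\rho_{t_0}K_{t_0})$. ∎

**Theorem 2.** *Let $p\in(0,1)$, and let the stepsizes be (5) with a resonant schedule. For every starting point $(c^1,u^1)\in\mathbb R^2$ and every $\varepsilon>0$, there is a problem in Example 1 for which, with probability at least $1-\varepsilon$:*

(i) *$u^s$ converges to a point $u^\infty$ with $\varphi(u^\infty)\ge\min\varphi+1$;*

(ii) *$c^s$ converges to the optimal threshold for $u^\infty$.*

**Proof.** Take $p'=p$. By Lemma 4, $B$ has mean zero and is not identically zero. Hence there are $\varepsilon_0>0$ and closed arcs $\Gamma^\pm$ of positive length on which $\pm B\ge\varepsilon_0$. If $p$ is rational, choose the arcs in the interiors of cells. The function $B$ does not depend on $\gamma$ or $M$. Fix $\gamma\in(0,\Delta a/2)$ with $\bar b\gamma\le\Delta\varepsilon_0/2$, and let $M\ge1$.

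Suppose that $|u^t|\le M/(4Q)$ and $\Phi_t\in\Gamma^\pm$. For $s$ in the window and $y\notin Y_0$,

$$r(u^s,y)-c^s=q^0(y)-(q(y)-1)u^s-\rho_sZ_s.\tag{15}$$

This is at least $M/2-o(1)>0$, so there are no indices of the second kind.

Also $|\Phi_s-\Phi_t|=O(1/\log t)$. If $p$ is rational, this excludes indices of the first kind. If $p$ is irrational, their number is at most $CL/\log t+D(L)=o(L)$. Lemmas 4 and 5 now give
$$\Phi_{t+L}-\Phi_t=\lambda L\big[\bar b\gamma+\Delta B(\Phi_t)+o(1)\big].$$
This has the signs required in Lemma 6.

All these estimates are uniform in $M$. Choose $t_0$, independently of $M$, so that with probability at least $1-\varepsilon$ they hold for every $t\ge t_0$, and so that the error in (14) is at most 1. The steps of $u$ are bounded independently of $M$, so $|u^{t_0}|\le C_1$ with $C_1$ independent of $M$.

Take $M>4Q(C_1+1)$. Up to and including the first time that $|u^n|>M/(4Q)$, Lemma 6 gives $|u^n|\le C_1+1$. That time therefore never occurs.

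We may now apply Lemma 6 from any $t\ge t_0$, obtaining
$$\sup_{n\ge t}|u^n-u^t|=O(\rho_tK_t)\to0.$$
Thus $u^s\to u^\infty$ with $|u^\infty|\le C_1+1$. Also $c^s=-u^s+\rho_sZ_s\to-u^\infty$, which is (ii). By (12),
$$\varphi(u^\infty)-\varphi(M)\ge\gamma(M-C_1-1),$$
and this is at least 1 for large $M$. ∎

Conditions (4) are therefore insufficient, even though the threshold is tracked correctly. For irrational $p$, Theorems 1 and 2 show that nonresonance is necessary and sufficient for convergence on all admissible problems.

## 4. THE NEARLY RESONANT CASE

A periodic schedule is never resonant for irrational $p$. However, the phase can lock temporarily to a nearby rational $p'$. Formula (14) then shows that $u^s$ is carried in the direction of $p-p'$, even away from the optimum. We now determine the size of this effect.

The *irrationality exponent* $\mu(p)$ is the supremum of those $\mu$ for which $|p-j/N|\le N^{-\mu}$ has infinitely many solutions in reduced fractions. Define $\mu_k(p)\le\mu(p)$ in the same way, using only denominators divisible by $k$. We need the classical estimate [13, Chapter 2, Theorem 3.2]

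$$D(n)=O(n^{1-1/\nu})\qquad\text{for every }\nu>\mu(p)-1.\tag{16}$$

Say that a problem has *quadratic growth* if, for some $u^*\in U$ and $\sigma>0$, we have $\varphi(u)-\varphi(u^*)\ge\sigma|u-u^*|^2$ for all $u\in U$ near $u^*$. By (12), Example 1 with $M=\gamma=0$ has quadratic growth at $u^*=0$.

**Theorem 3.** *Suppose that*

1. *$p$ is irrational and $b$ has period $k$;*
2. *the stepsizes are (5), with $3/5\le\alpha<\beta<1$.*

*Then the following hold almost surely, from every starting point.*

(i) *For a problem with one constraint and quadratic growth, and for $\nu>\max(2,\mu(p)-1)$,*
$$\lim_{s\to\infty}s^{(\beta-\alpha)/\nu}|u^s-u^*|=0.$$

(ii) *If $b$ is not constant, then for Example 1 with $M=\gamma=0$, and for $2<\nu<\mu_k(p)-1$,*
$$\limsup_{s\to\infty}s^{(\beta-\alpha)/\nu}|u^s-u^*|=\infty.$$

**Proof of (i).** We first show that

$$\max_{n\le L}|G_n|\le CL^{1-1/\nu}.\tag{17}$$

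The argument adapts the classical block decomposition of sums along a rotation. Since $\mu(kp)=\mu(p)$, estimate (16) also applies to $kp$. For each $j\ge0$ it provides an integer $\ell_j\equiv1\pmod k$ with
$$1\le\ell_j\le2^j,\qquad\|\ell_jp\|\le C2^{-j/\nu}.$$
A block of $k\ell_j$ consecutive indices splits into progressions $i,i+\ell_j,\dots,i+(k-1)\ell_j$. The weights $w$ sum to zero on each progression. A run of such blocks therefore contributes to $G_n$ at most $C\sum|\bar J_{i+\ell_j}-\bar J_i|$, summed over the run.

Fill $[0,n)$ from the left with as many blocks of length $k\ell_j$ as will fit, taking $j=\lfloor\log_2L\rfloor,\dots,0$ in turn. The $j$th run has length at most $k2^{j+1}$, and fewer than $k$ indices remain at the end. By Lemma 3(iii) and (16), the $j$th run contributes $O(K+2^{j(1-1/\nu)})$. Summing over $j$ proves (17), because $\nu>2$.

Put $\eta=\eta_t=\lambda^{1/\nu}\log t$. Assumption 2 gives $\frac52(\beta-\alpha)\le1$ and $\frac32(\beta-\alpha)\le\alpha$, so

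$$L^2/t\le\eta,\qquad L\rho_t\le\eta.\tag{18}$$

By Theorem 1, $u^t\to u^*$. Suppose that $d=u^t-u^*\ge\eta\log^2t$. The case of the opposite sign is the same, since the projection can only move the iterate towards $u^*$. Throughout the window, $u^s-u^*\ge d/2$.

Let $\tau$ be the first $n\le L$ with $|u^{t+n}-u^t|\ge\eta\rho_t$, and let $\tau=L$ if there is none. By (8) and (18), $|\zeta_i|\le(Q+1)\eta$ for $i<\tau$. Lemma 3(ii), (16) and (17) give

$$\Big|\sum_{s=t}^{t+n-1}b_s(\bar I_s-p)\Big|\le CL\eta\qquad(n\le\tau).\tag{19}$$

Let $c^*$ minimize $F(\cdot,u^*)$. Let $\kappa_s$ be the point of $[-Q,Q]$ nearest to $(c^s-c^*)/(u^s-u^*)$, and put $c'=c^s-\kappa_s(u^s-u^*)$. We claim that

$$F(c',u^*)-\varphi(u^*)\le F(c^s,u^s)-\varphi(u^s).\tag{20}$$

This is clear if $c'=c^*$. If $c'>c^*$, then $c'=c^s-z$ with $z=Q(u^s-u^*)$. Since $S_{u^s}(x+z)\le S_{u^*}(x)$, the left side of (20) satisfies
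$$\Delta\int_{c^*}^{c'}(p-S_{u^*}(x))\,dx\le F(c^s,u^s)-F(c^*+z,u^s)\le F(c^s,u^s)-\varphi(u^s).$$
The case $c'<c^*$ is symmetric.

From (10), (20) and quadratic growth,
$$\bar g_s\le-\sigma d/2-\Delta\kappa_s(\bar I_s-p).$$
The sequence $\kappa_s$ is bounded. By (18), its total variation in the window is at most $CL\rho_t/d\le C$. Summation by parts with (19), and the bound $\sum_{s=t}^{t+\tau-1}b_s\ge\bar b(\tau-k)$, therefore give
$$x:=\frac{u^{t+\tau}-u^t}{\rho_t}\le-C^{-1}\lambda d\tau+C\lambda L\eta\le-C^{-1}\lambda d\tau+\frac\eta2.$$

If $\tau=L$, the right side is below $-\eta$. If $\tau<L$, then $|x|\ge\eta$, which again forces $x\le-\eta$. In both cases $\eta/2\le-x/2$, and hence
$$|u^{t+\tau}-u^*|\le(1-C^{-1}\tau t^{-\beta})\,|u^t-u^*|.$$

In $\tau$ steps, $\eta_t\log^2t$ changes by a factor $1+O(\tau/t)$, and $1/t=o(t^{-\beta})$. The ratio $|u^t-u^*|/(\eta_t\log^2t)$ thus contracts in the same way whenever it is at least 1. When it is at most 2, it varies by $o(1)$ in a window. Its upper limit is therefore at most 1. Applying this with a slightly smaller $\nu$ proves (i).

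**Proof of (ii).** There are infinitely many reduced fractions $p'$ whose denominator $N$ is divisible by $k$ and which satisfy $0<|p-p'|\le N^{-\nu-1}$. Use such a fraction, with $N$ large, as the reference level.

We first estimate $B$. As $s$ runs through a residue class modulo $k$, the points $p's$ run through $N/k$ equally spaced points of the circle. The proportion of these in any arc of length $p'$ is $p'+O(k/N)$. Hence $|B|\le C/N$.

Since $b$ is not constant, $\hat b(j_0/k)\ne0$ for some $0<j_0<k$. Choose $0<j<N$ with $jp'\equiv j_0/k\pmod1$. Lemma 4(iii) gives $\int|B|\ge C^{-1}/N$ and $\int B=0$. Consequently there are two cells on which, respectively,

$$B\le-C^{-1}/N\qquad\text{and}\qquad B\ge C^{-1}/N.\tag{21}$$

Let $\Gamma^-$ and $\Gamma^+$ be their closed middle halves.

Fix a small $\varepsilon>0$, and let $T$ be the least integer with $\lambda_T\le N|p-p'|/\varepsilon$. For $T\le t\le3T$ we have

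$$|p-p'|\asymp\varepsilon\lambda_t/N,\qquad1/N\ge(\varepsilon\lambda_t)^{1/\nu}.\tag{22}$$

Since $\nu>2$, it follows that $N\le K=o(L/N)$, and that $\rho_tK$ and $\lambda$ are both $o(1/N)$. Moreover, $T$ grows at least as a power of $N$. By the Borel–Cantelli lemma, almost surely our estimates hold throughout $[T,3T]$ for all but finitely many of these fractions.

Suppose, for a contradiction, that $|u^s|\le\varepsilon/N$ throughout $[T,3T]$. Let $t\in[T,2T]$ and $\Phi_t\in\Gamma^\pm$. By (15), an index of the second kind requires $y^s\notin Y_0$ and $q^0(y^s)\le3Q\varepsilon/N$. The window contains $O(\varepsilon L/N+K)$ such indices.

There are no indices of the first kind as long as $|\Phi_s-\Phi_t|<1/(4N)$. Also, $b_sf(\Phi_t-p's)$ has period $N$, so its sum over $n$ consecutive indices is $nB(\Phi_t)+O(N)$. If $|\Phi_s-\Phi_t|<1/(4N)$ for $t\le s<t+n$, Lemma 5 therefore gives

$$\Phi_{t+n}-\Phi_t=\lambda\big[n\Delta B(\Phi_t)+O(\varepsilon L/N)\big],\tag{23}$$

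with a constant independent of $\varepsilon$. The right side is $O(1/(N\log t))$. By induction, (23) holds for all $n\le L$.

For sufficiently small $\varepsilon$, (21) and (23) give the signs required in Lemma 6. From (14) and (22) we conclude that
$$|u^{2T}-u^T|\ge|p-p'|\,T\rho_{2T}-O(\rho_TK_T)\ge\frac{C^{-1}\varepsilon T^{1-\beta}-o(1)}N>\frac{2\varepsilon}N.$$
This is a contradiction.

Thus some $s\in[T,3T]$ satisfies $|u^s|>\varepsilon/N\ge\varepsilon(\varepsilon\lambda_s)^{1/\nu}$. The upper limit in (ii) is therefore positive. Applying this with a slightly larger $\nu$ shows that it is infinite. ∎

**Example 2.** For every $\mu\in(3,\infty]$, the numbers $p$ with $\mu_k(p)=\mu(p)=\mu$ are dense in $(0,1)$. To construct one, start from any finite continued fraction and repeat the following steps.

1. Append a partial quotient at most $k$ which makes the new denominator coprime to $k$. This is possible because consecutive denominators are coprime.
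2. Append a partial quotient at most $k$ which makes the new denominator $N$ divisible by $k$.
3. Append $\lceil N^{\mu-2}\rceil$. For $\mu=\infty$, let the exponent increase to infinity.

For such a $p$ and any nonconstant schedule of period $k$, the problem in Theorem 3(ii) satisfies
$$\limsup_{s\to\infty}\frac{\log|u^s-u^*|}{\log s}=-\frac{\beta-\alpha}{\mu-1}\qquad\text{almost surely}.$$
The exponent in Theorem 3(i) therefore cannot be improved for any $\mu>3$. For $\mu=\infty$ the method converges, by Theorem 1, but at no polynomial rate.

This loss is caused by the schedule. For constant $b$, Lemma 3(i) gives (19) directly, so the conclusion of Theorem 3(i) holds for every $p$ and every $\nu>2$.

We have not settled convergence for rational $p$ with a nonconstant, nonresonant schedule. Nor have we determined the sharp rate when $\mu(p)\le3$ or when there are several constraints.
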